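# A Sharp Threshold for the Shift in the Incomplete Factorization of Finite Element Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how large the parameter α of the shifted incomplete Cholesky factorization must be if it is to serve for every matrix assembled, with arbitrary connectivity and positive coefficients, from a given positive definite element matrix $E$. The threshold is the shift $\alpha_E$ beyond which $E$ becomes an H-matrix. Suppose that fill-in is allowed up to a fixed distance in the graph. It is shown that below the threshold the factorization fails for some assembly. For another it yields an arbitrarily ill-conditioned splitting in every ordering, although all pivots are close to one and the condition of the Jacobi splitting stays bounded. For the mass matrix of linear tetrahedra with no fill-in the threshold is 1/2, even among meshes of a cube, if the shapes and the piecewise constant densities are unrestricted.

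**1. Introduction.** Meijerink and van der Vorst [10] proved that the incomplete factorization of an M-matrix has positive pivots. Manteuffel [9] extended this to H-matrices.\* Finite element matrices are seldom of either kind, and definiteness alone does not suffice (Kershaw [6]). Manteuffel therefore divided the off-diagonal terms by $1+\alpha$ before factoring. He found α by trial and closed his paper by asking for an a priori estimate for classes of matrices. Trial and restart is still the usual practice; see Eijkhout [3] and Scott and Tůma [12].

A natural class consists of all matrices assembled from one element matrix $E$. For the Jacobi splitting, $E$ alone bounds the condition throughout this class (Wathen [14]). In the same way, a shift that makes $E$ an H-matrix makes every assembly an H-matrix. Such a shift appears wasteful, since it takes no account of the signs in $E$ or of its definiteness. It will be shown that it cannot be reduced, for any element. In particular, the H-matrix theorem extends to no class closed under assembly, apart from limits of H-matrices.

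The closest converse known to us is due to Varga, Saff, and Mehrmann [13]. They characterize an H-matrix by the existence of incomplete factorizations of all matrices whose entries have the same moduli. In the study of Gaussian belief propagation the H-matrix condition is called walk-summability (Malioutov, Johnson, and Willsky [8]), and Ruozzi and Tatikonda [11] characterize it by the definiteness of all graph covers. In both characterizations the obstruction is a matrix that is not positive definite. We borrow the use of walks and covers, but our matrices are all definite, and after scaling their spectra lie in a fixed interval. The failure comes from the discarded fill-in alone.

Lin and Moré [7] bound the shift from above by means of H-matrices. Elman [4] showed that incomplete factors may exist and yet have very large inverses. In Section 4 it is the factor itself that becomes large, and no ordering prevents this.

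Section 2 will establish notation and the upper bound, which is essentially known. In Section 3 the factorization of a treelike assembly will be computed to leading order. Section 4 will show that below the threshold the splitting can be poor in every ordering, and Section 5 that it can fail to exist. Both phenomena will be produced on a tetrahedral mesh in Section 6. The examples have many elements at a node and coefficients of very different sizes. We make no claim for shape-regular meshes, or for α exactly at the threshold.

\*A symmetric matrix with positive diagonal is an H-matrix if replacing each off-diagonal term $a_{ij}$ by $-|a_{ij}|$ gives a positive definite matrix.

**2. Assembled Matrices.** Let $E$ be symmetric positive definite of order $n$ and not diagonal, say $e_{12}\ne0$. An *assembly* of $E$ is a matrix

$$A=\sum_e c_e\,Q_e^TEQ_e,\qquad c_e>0. \tag{2.1}$$

Here $Q_e$ selects, in any order, $n$ distinct unknowns, called the *nodes* of the element $e$. Each of the $N$ nodes must belong to some element.

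The procedure to be studied is invariant to diagonal scaling [9, Section 4]. Thus, once an assembly has been formed, we scale it symmetrically to unit diagonal and write $A=I-B$. Let $I-B_E$ be the scaled form of $E$, with extreme eigenvalues $\lambda<\Lambda$. Let ρ be the spectral radius of $|B_E|$, where absolute values are taken term by term, and put

$$K_E=\Lambda/\lambda,\qquad \alpha_E=\rho-1 .$$

Summing the quadratic forms of the elements, as in [14], shows that every assembly satisfies

$$\operatorname{spec}(A)\subseteq[\lambda,\Lambda],\qquad \big\|\,|B|\,\big\|\le\rho . \tag{2.2}$$

Matrix norms are spectral norms, and $K(\cdot)$ denotes the condition.

For $\alpha>-1$ let $A(\alpha)=I-P$, where $P=B/(1+\alpha)$. Choose an ordering $<$ of the nodes and a symmetric set $G$ of pairs of distinct nodes, the *nonzero set*. The shifted incomplete factorization is given by

$$\sigma_v=1-\sum_{x<v}\frac{t_{vx}^2}{\sigma_x},\qquad
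t_{uv}=p_{uv}+\sum_{x<v}\frac{t_{ux}t_{vx}}{\sigma_x}\quad\big(u>v,\ (u,v)\in G\big), \tag{2.3}$$

with all other $t_{uv}=0$. It is *positive* if every $\sigma_v>0$. In that case we put

$$\Sigma=\operatorname{diag}(\sigma_v),\qquad C=(\Sigma-T)\Sigma^{-1/2},\qquad M=CC^T,\qquad \tilde A(\alpha)=M^{-1/2}AM^{-1/2}.$$

The matrices $M$ and $A(\alpha)$ agree on the diagonal and on $G$. Since $M$ and $A$ both have unit diagonal, the extreme eigenvalues of $\tilde A(\alpha)$ satisfy

$$\mu_{\max}\ge1,\qquad \lambda/N\le\mu_{\min}\le\Lambda/\|C\|^2. \tag{2.4}$$

On a direct sum, (2.3) acts separately on the summands, whatever the ordering and the nonzero set.

Let $G(k)$ consist of the pairs at distance at most $k$ in the graph of $A$. Thus $G(1)$ allows no fill-in. A common variant admits only paths whose interior nodes precede both ends. The two agree for $k=1$, and we use the first unless the variant is mentioned.

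Positivity in the following theorem is Corollary 3.3 of [9] combined with (2.2). The same comparison bounds the condition.

THEOREM 2.1. *If $\alpha>\alpha_E$, then for every assembly, ordering, and nonzero set the factorization is positive and*

$$K(\tilde A(\alpha))\le 12K_E\,\frac{1+\alpha}{\alpha-\alpha_E}.$$

*Proof.* Let $r=\rho/(1+\alpha)<1$. The spectrum of $I-|P|$ lies in $[1-r,1+r]$. Denote its complete factorization by $\Sigma_0,T_0,C_0$. Induction on (2.3) gives $|T|\le T_0$ and $\Sigma_0\le\Sigma\le I$. Hence

$$\|C\|\le1+\|T_0\Sigma_0^{-1/2}\|\le2+\|C_0\|\le2+\sqrt2 .$$

From $C^{-1}=\Sigma^{-1/2}\sum_{i\ge0}(T\Sigma^{-1})^i$ we have $|C^{-1}|\le C_0^{-1}$, so that $\|M^{-1}\|\le1/(1-r)$. Finally, $K(\tilde A(\alpha))\le K(M)K(A)$. □

**3. Incomplete Factorization of Treelike Assemblies.** We now consider shifts in a fixed interval

$$-1<\alpha_0\le\alpha\le\alpha_1<\alpha_E . \tag{3.1}$$

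The *incidence graph* of an assembly joins each element to its nodes.

*Definition.* An assembly is *treelike*, with parameters $m,L,\kappa$, if

1. each node lies in at most $m$ elements;
2. $|b_{uv}|\le\kappa/m$ for all $u,v$, and $\|\,|B|\,\|=\rho$;
3. the incidence graph has no cycle of length at most $8L$.

Such assemblies exist for all $m$ and $L$, with $\kappa=1$ and all $c_e=1$. Place $m$ elements on the same $n$ nodes in the same order, and pass to a finite cover of the incidence graph with girth greater than $8L$. (Every finite graph has finite covers of arbitrarily large girth, because free groups are residually finite.) A node over $i$ occupies position $i$ in exactly $m$ elements. Two nodes of one element, over $i$ and $j$, have $b_{uv}=(B_E)_{ij}/m$. A Perron vector of $|B_E|$ therefore lifts to an eigenvector of $|B|$ with eigenvalue ρ.

We will take $m$ large with everything else fixed. The constants in $O(\cdot)$, and the meaning of "large", depend only on $E,\kappa,L,\alpha_0,\alpha_1$. In particular they do not depend on $N$, on the ordering, on $G$, or on α.

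Let $d(u,v)$ be half the distance in the incidence graph. If $d(u,v)=j\le L$, the shortest path is unique. Denote its nodes by $u=x_0,\dots,x_j=v$, and let

$$I(u,v)=\{x_1,\dots,x_{j-1}\},\qquad w_{uv}=p_{x_0x_1}\cdots p_{x_{j-1}x_j}.$$

The sign of $w_{uv}$ does not depend on α, and $w_{uv}=O(m^{-j})$.

LEMMA 3.1. (i) *A matrix with terms $O(m^{-d(u,v)-i})$ that vanish for $d(u,v)>L$ has norm $O(m^{-i})$.*

(ii) *Let $0\le d(u,v)=j\le L$. Then*

$$\sum_x m^{-d(u,x)-d(v,x)}=O(m^{-j-1}),$$

*where the sum is over the nodes within distance $L$ of both $u$ and $v$ that are not on the shortest path from $u$ to $v$.*

*Proof.* At most $(mn)^j$ nodes lie at distance $j$ from a given node. This bounds the row and column sums in (i).

In (ii), the three shortest paths lie in the ball of radius $3L$ about $u$ in the incidence graph, and this ball is a tree. The node $x$ is joined to the path from $u$ to $v$ by a branch of some length $i$, $1\le i\le 2L$, and $d(u,x)+d(v,x)=j+i$. Since the branch ends at a node, $\lfloor i/2\rfloor$ of its steps lead from a node to an element. There are thus at most $(2j+1)n^im^{\lfloor i/2\rfloor}$ such branches. The result follows from $i-\lfloor i/2\rfloor\ge1$. □

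This suggests that we retain in (2.3) only the terms on the shortest path. For $G\subseteq\{d\le L\}$ define

$$\hat t_{uv}=p_{uv}+\sum_{x\in I(u,v),\ x<v}\hat t_{ux}\hat t_{vx}\qquad\big(u>v,\ (u,v)\in G\big), \tag{3.2}$$

with all other $\hat t_{uv}=0$. By induction on the distance, $\hat t_{uv}$ is $w_{uv}$ times a nonnegative integer that is bounded in terms of $d(u,v)$ alone. Every nonzero term in (3.2) has the sign of $w_{uv}$, so there is no cancellation.

LEMMA 3.2. *Let $G\subseteq\{d\le L\}$. For large $m$ the factorization is positive, and*

$$\sigma_v=1+O(1/m),\qquad t_{uv}=\hat t_{uv}+O(m^{-d(u,v)-1}),\qquad \|C-(I-\hat T)\|=O(1/m).$$

*Proof.* Choose $\beta>1$ so that $|\hat t_{uv}|\le(\beta-1)m^{-d(u,v)}$. Let $c_0$ be $2\beta^2$ times the constant of Lemma 3.1(ii). Define the increasing sequence

$$c_j=c_0+L(2\beta^2c_0+2\beta c_{j-1}),$$

and take $m\ge2c_L$. We show by induction on the column $v$ that

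$$|\sigma_v-1|\le c_0/m,\qquad |t_{uv}-\hat t_{uv}|\le c_jm^{-j-1},\quad j=d(u,v).$$

For an earlier column $x$ these bounds give $\sigma_x\ge1/2$ and $|t_{ux}|\le\beta m^{-d(u,x)}$. The terms of (2.3) off the shortest path then contribute at most $c_0m^{-j-1}$. With $u=v$, this proves the bound on $\sigma_v$. For each of the fewer than $L$ terms on the path,

$$\left|\frac{t_{ux}t_{vx}}{\sigma_x}-\hat t_{ux}\hat t_{vx}\right|\le(2\beta^2c_0+2\beta c_{j-1})\,m^{-j-1}.$$

This completes the induction. The estimate for $C$ follows from Lemma 3.1(i). □

Each term of fill-in is small. Their total is large, however, and this cannot be avoided by reordering. Define $\delta>0$ by $\rho/(1+\alpha_1)=1+4\delta$, and let

$$h_0=0,\qquad h_{q+1}=\tfrac12(1+h_q^2)+\delta .$$

Each step adds at least δ, and once $h_q\ge8$ each step multiplies by at least 4. Thus $h_q/2^q\to\infty$.

Let $\phi\ge0$ be a unit Perron vector of $|B|$. Let $\hat T_j$ be the part of $\hat T$ with $d(u,v)\le j$, and put $H_j=\phi^T|\hat T_j|\phi$.

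LEMMA 3.3. *Let $\ell=2^q$ and $\{1\le d\le\ell\}\subseteq G\subseteq\{d\le L\}$, where $\ell\le L$. For large $m$ and every ordering, $H_\ell\ge h_q$.*

*Proof.* Let $2j\le\ell$. Since there is no cancellation in (3.2), we have term by term

$$|P|+|\hat T_j|\,|\hat T_j|^T\le|\hat T_{2j}|+|\hat T_{2j}|^T+R, \tag{3.3}$$

where $R$ collects the products off the shortest paths, including those on the diagonal. By Lemma 3.1, $\|R\|=O(1/m)$. Now $\phi^T|P|\phi\ge1+4\delta$ and $\|\,|\hat T_j|^T\phi\|\ge H_j$. Once $\|R\|\le2\delta$, the quadratic form of (3.3) at φ gives

$$H_{2j}\ge\tfrac12(1+H_j^2)+\delta .$$

The result follows by induction. □

So far only $|C|$ is known to be large. One more doubling, in which only positive terms are kept, makes $C$ itself large. Let $L=2\ell$ and

$$G_*=\{1\le d\le\ell\}\cup\{(u,v):\ \ell<d(u,v)\le2\ell,\ w_{uv}>0\}. \tag{3.4}$$

This set depends neither on the ordering nor on α. We write $X_+$ and $X_-$ for the positive and negative parts of a matrix $X$, taken term by term.

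LEMMA 3.4. *Let $\ell=2^q$ with $h_q\ge10$, and let $G=G_*$. For large $m$ and every ordering,*

$$\phi^T\hat T_+\phi\ge h_q,\qquad \|C\|\ge h_q .$$

*Proof.* Put $X=\hat T_\ell$ and $H=H_\ell\ge h_q$. Suppose $u>v$ and a node $x\in I(u,v)$ contributes to the $(u,v)$ term of $X_+X_+^T+X_-X_-^T$. Then $w_{uv}>0$. Hence $(u,v)\in G_*$, and the contribution occurs in (3.2). As in (3.3),

$$2\phi^T\hat T_+\phi\ge(\phi^TX_+\phi)^2+(\phi^TX_-\phi)^2-O(1/m)\ge\tfrac12H^2-O(1/m).$$

This gives the first assertion. Since $\hat T_-=X_-$, Lemma 3.2 yields

$$\|C\|\ge-\phi^TC\phi\ge\tfrac14H^2-H-1-O(1/m)\ge H.\qquad\square$$

**4. Failure of the Measure of Positivity.** The set $G_*$ may look artificial, but elements with small coefficients turn it into a standard nonzero set.

LEMMA 4.1. *Let $A_0$ and $A_1$ be assemblies. Let $V$ be the set of nodes of $A_0$, and let $G_0$ be a nonzero set containing the set $G(k)$ of $A_0$. There are assemblies $A_\tau$, $\tau>0$, with a common graph, such that*

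$$A_\tau\to A_0\oplus A_1\oplus\dots\oplus A_1\qquad(\tau\to0).$$

*The set $G(k)$ of $A_\tau$ restricts to $G_0$ on $V$, and to the set $G(k)$ of $A_1$ on each copy of $A_1$.*

*Proof.* Join each pair $\{u,v\}$ of $G_0$ that is not an edge of $A_0$ by a chain of $k$ elements with coefficient τ. Positions 1 and 2 of the $i$th element are occupied by $z_{i-1}$ and $z_i$, where $z_0=u$ and $z_k=v$. All nodes of the chain except $u$ and $v$ are new. Identify each new node with one node of its own copy of $A_1$. The limit is then clear.

The chain puts $u$ and $v$ within distance $k$. A path through a chain uses at least $k$ edges there, so no other pair in $V$ is brought within distance $k$. Each copy of $A_1$ is attached at a single node, so distances within it are unchanged. □

Manteuffel [9, (4.2)] proposed to judge a factorization by $S=1/\min_v\sigma_v$, whose best possible value is 1. The next theorem shows that this measure can be nearly perfect while the iteration makes almost no progress. By (2.2), the Jacobi splitting of the same matrix has condition at most $K_E$.

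THEOREM 4.2. *Let $-1<\alpha_0\le\alpha_1<\alpha_E$, $0<\varepsilon<1$, and integers $k,s\ge1$ be given. There is an assembly of $E$ such that, with nonzero set $G(k)$, for every ordering and every $\alpha\in[\alpha_0,\alpha_1]$:*

(i) *the factorization is positive and $S\le1+\varepsilon$;*

(ii) *$\mu_{\min}\le\varepsilon$, and hence $K(\tilde A(\alpha))\ge1/\varepsilon$;*

(iii) *for some initial error $\mathbf e_0\neq0$, the conjugate gradient iteration preconditioned by $M$ has $\|\mathbf e_s\|_A\ge(1-\varepsilon)\|\mathbf e_0\|_A$.*

*Proof.* Choose $\ell=2^q\ge k$ with $h_q\ge10$ and $\Lambda/h_q^2<\varepsilon$. Then choose a treelike assembly with $L=2\ell$ and $m$ large. Use it for both $A_0$ and $A_1$ in Lemma 4.1, with $G_0=G_*$. By Lemmas 3.2 and 3.4 and by (2.4), the limit matrix satisfies (i) and (ii) with strict inequalities. The recursion (2.3) is continuous where it is positive, the interval of shifts is compact, and the number of orderings is finite. Thus (i) and (ii) hold for one sufficiently small τ.

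To obtain (iii), let $0<\theta<1$ and construct $s+1$ such assemblies in turn. If the $i$th has order $N_i$, require $\mu_{\min}\le\theta\lambda/N_i$ of the next. Their direct sum satisfies (i) and (ii). By (2.4), for every ordering and shift its matrix $M^{-1}A$ has eigenvalues $\mu_0,\dots,\mu_s$ with $\mu_{i+1}\le\theta\mu_i$. The Lagrange weights

$$\omega_i=\prod_{j\ne i}\frac{\mu_j}{\mu_j-\mu_i}\qquad\text{satisfy}\qquad \Omega=\sum_i|\omega_i|\le\frac{1+s\theta}{(1-\theta)^s}.$$

Let $\mathbf e_0=\sum|\omega_i|^{1/2}\mathbf z_i$, where the $\mathbf z_i$ are corresponding $A$-orthonormal eigenvectors. We have $\mathbf e_s=f(M^{-1}A)\mathbf e_0$ for a polynomial $f$ of degree at most $s$ with $f(0)=1$. Therefore

$$1=\Big(\sum_i\omega_if(\mu_i)\Big)^2\le\Omega\,\|\mathbf e_s\|_A^2,\qquad \|\mathbf e_0\|_A^2=\Omega .$$

The ratio of the norms is at least $1/\Omega$, which exceeds $1-\varepsilon$ for small θ. □

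A weaker form of this behavior needs no small coefficients. Suppose all terms of $E$ are positive, so that $w_{uv}$ has the sign $(-1)^{d(u,v)}$, and take a treelike assembly with all $c_e=1$. By Lemma 3.3, for some $j\le\ell$ the terms at distance exactly $j$ contribute at least $h_q/\ell$ to $H_\ell$. These terms have one sign, and up to $O(1/m)$ they are the difference between the factors for $G(j-1)$ and $G(j)$. Thus, for each ordering and each shift in (3.1), one of the first $\ell$ levels has $\|C\|\ge h_q/(3\ell)$, which can be made arbitrarily large.

**5. The Least Safe Shift.** We next turn a large factor into a nonpositive pivot. If $G$ contains all pairs in a set $W$, then $M$ and $A(\alpha)$ agree on $W\times W$. A positive factorization must therefore satisfy

$$\|C_{W,U}\|^2\le\|A(\alpha)_{W,W}\| \tag{5.1}$$

for every set $U$ of columns. We will copy the large part of the factor into rows belonging to such a set.

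THEOREM 5.1. *Let $-1<\alpha_0\le\alpha_1<\alpha_E$ and $k\ge1$. There are an assembly of $E$ and an ordering for which the factorization with nonzero set $G(k)$ is positive for no $\alpha\in[\alpha_0,\alpha_1]$. This holds for either definition of $G(k)$.*

*Proof.* Choose $\eta>0$ with $(1+\alpha_1)(1+\eta)<\rho$. Start with a treelike assembly on a set $U$, with $L=2\ell$ and $\ell=2^q\ge k$. Let $D_u$ be its diagonal terms before scaling. To each $u\in U$ attach an element with coefficient $\eta D_u/e_{11}$. It has $u$ in position 1, a new node $u'$ in position 2, and new nodes elsewhere. Call the result $A_0$, and let $W=\{u':u\in U\}$.

On $U$, the matrix $A_0(\alpha)$ is the treelike matrix with $1+\alpha$ replaced by $(1+\alpha)(1+\eta)$. We apply Section 3 to this new interval of shifts. Further, $A_0(\alpha)_{W,W}=I$, and the only coupling between $W$ and $U$ is

$$p_{u'u}=\gamma=\frac{(B_E)_{12}}{1+\alpha}\Big(\frac{\eta}{1+\eta}\Big)^{1/2}.$$

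Notice that $|\gamma|$ has a positive lower bound independent of α, $q$, and $m$.

Let $G_0$ be the symmetric set formed from

- the set $G(k)$ of $A_0$;
- the set $G_*$ on $U$;
- all pairs in $W$;
- the pairs $(u',v)$ with $v\in U$, $1\le d(u,v)\le L$, and $w_{uv}>0$.

Order $U$ first, then $W$, then the remaining nodes. On $U$ the nonzero set is $G_*$, so Lemmas 3.2 and 3.4 apply there.

For $u,v\in U$ put $y_{uv}=t_{u'v}/\gamma$. Then $y_{uu}=1$, and the only other terms that can be nonzero are

$$y_{uv}=\frac{t_{vu}}{\sigma_u}+\sum_{u<x<v}\frac{y_{ux}t_{vx}}{\sigma_x}\qquad\big(v>u,\ (u',v)\in G_0\big).$$

On the same positions define $\hat y_{uu}=1$ and

$$\hat y_{uv}=\hat t_{vu}+\sum_{x\in I(u,v),\ u<x<v}\hat y_{ux}\hat t_{vx}.$$

As before, $\hat y_{uv}$ is $w_{uv}$ times a nonnegative integer bounded in terms of $j=d(u,v)$.

The induction of Lemma 3.2 gives $y_{uv}=\hat y_{uv}+O(m^{-j-1})$. Indeed, the first terms of the two recursions differ by $O(m^{-j-1})$. The terms off the path are covered by Lemma 3.1(ii), and the terms on the path involve only errors at distances less than $j$.

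Now $\hat Y_+\ge(\hat T_+)^T$. Negative terms of $\hat Y$ occur only at distances less than $k$, so $\|\hat Y_-\|\le c$ with $c$ independent of $q$ and $m$. Since $C_{W,U}=-\gamma Y\Sigma_{U,U}^{-1/2}$, Lemma 3.4 gives

$$\|C_{W,U}\|\ge|\gamma|\,\big(h_q-c-O(1/m)\big)>2 \tag{5.2}$$

throughout the interval, if first $q$ and then $m$ are large. Thus (5.1) is violated.

Finally, apply Lemma 4.1 with $A_1=E$. Order the interior nodes $z_i$ of the chains first, then $U$, then $W$, then the rest. Both definitions of $G(k)$ now restrict to $G_0$. As $\tau\to0$, the nodes $z_i$ decouple from one another and from $A_0$, and their pivots tend to 1. Hence (5.2) persists for small τ, uniformly in α, while $A_\tau(\alpha)_{W,W}\to I$. So (5.1) is still violated. □

One matrix can serve for several levels and for all smaller shifts.

COROLLARY 5.2. *Let $-1<\alpha_1<\alpha_E$, $k_0\ge1$, and $K_0$ be given. There is an assembly of $E$ such that, for all $\alpha\in(-1,\alpha_1]$ and all $G(k)$ with $k\le k_0$:*

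(i) *in one fixed ordering the factorization is not positive;*

(ii) *in every ordering, either it is not positive or $K(\tilde A(\alpha))>K_0$.*

*Proof.* Choose $\alpha_0\in(-1,\alpha_1]$ with $2(1+\alpha_0)\le\max|(B_E)_{ij}|$. Take the direct sum of one isolated element and the assemblies of Theorems 4.2 and 5.1 for $k=1,\dots,k_0$. These theorems cover $\alpha\ge\alpha_0$. For $\alpha<\alpha_0$ the isolated element has a term $|p_{uv}|>2$, which no positive definite $M$ with unit diagonal can match. □

With Theorem 2.1, this shows that the infimum of the shifts that are safe for all assemblies of $E$ is exactly $\alpha_E$. Taking $\alpha=0$ gives a converse to the H-matrix theorem.

COROLLARY 5.3. *Suppose a class of symmetric positive definite matrices contains all assemblies of each of its members. If the unshifted factorization with no fill-in is positive throughout the class, then every member is an H-matrix or a limit of H-matrices.*

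*Proof.* Each nondiagonal member $E$ has $\alpha_E\le0$. Hence $E+\eta\operatorname{diag}(E)$ is an H-matrix for every $\eta>0$. □

Theorem 5.1 of [9] states that a large shift gives a better condition than the Jacobi splitting. We can now limit the gain that can be guaranteed.

COROLLARY 5.4. *Suppose $E$ has no zero terms and $0\le\alpha_1<\alpha_E$. For each $k_0$ there is an assembly with $K(A)=K_E$ for which every positive factorization, with any shift, any ordering, and any $G(k)$, $k\le k_0$, satisfies*

$$K(\tilde A(\alpha))\ge\frac{\lambda+\alpha_1}{\Lambda+\alpha_1}\,K(A). \tag{5.3}$$

*Proof.* Use the assembly of Corollary 5.2 with $K_0=K_E$. This settles $\alpha\le\alpha_1$, and the isolated element gives $K(A)=K_E$. For $\alpha>\alpha_1$ the isolated element is factored completely. It contributes the eigenvalues $(1+\alpha)\lambda/(\lambda+\alpha)$ and $(1+\alpha)\Lambda/(\Lambda+\alpha)$, whose ratio gives (5.3). □

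For example, let $F$ be a symmetric Paley conference matrix. It has zero diagonal, other terms $\pm1$, and $F^2=(n-1)I$. For $0<\theta<1$ the element $E=I-\theta F/\sqrt{n-1}$ has $\lambda=1-\theta$, $\Lambda=1+\theta$, and $\rho=\theta\sqrt{n-1}$. By taking $n$ large, the factor in (5.3) can be brought arbitrarily close to 1 for any prescribed $K(A)>1$.

**6. An Example in Three Dimensions.**

(a) *Motivation.* The assemblies above were not required to come from a mesh. Consider now the mass matrix of continuous piecewise linear functions on tetrahedra, with a positive density that is constant on each tetrahedron. It is an assembly of

$$E=I+\mathbf 1\mathbf 1^T\quad(n=4),\qquad c_e=\tfrac1{20}\,(\text{density})(\text{volume}).$$

Here $K_E=5$ and $\alpha_E=1/2$. Every shift greater than 1/2 is safe by Theorem 2.1.

THEOREM 6.1. *Let $-1<\alpha_1<1/2$ and $K_0$ be given. There are a conforming mesh of a cube by straight-sided tetrahedra and a positive piecewise constant density whose mass matrix satisfies* (i) *and* (ii) *of Corollary* 5.2 *with nonzero set $G(1)$, for all $\alpha\in(-1,\alpha_1]$.*

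The proof occupies the rest of this section. Sections 3 and 5 apply to any treelike assembly, and we first find one that can be placed in space.

(b) *Choosing the Elements.* A *line* of direction $j$ in the grid $\{1,2,3,4\}^J$ is a set of four points that differ only in coordinate $j$. A *line chain* is a sequence of distinct lines in which consecutive lines meet. Given $L$ and a multiple $m$ of 16, we seek a nonempty family of lines with two properties:

- each point that is used lies on between $m/128$ and $m$ of the lines;
- in a line chain of at most $4L$ members of the family, all directions are different.

We use the deletion method of Erdős [5]. Choose each line independently with probability $m/(16J)$. Discard a chosen line if one of its points lies on at least $m$ other chosen lines. By Markov's inequality this has conditional probability at most 1/4. Discard it also if it begins a line chain of at most $4L$ chosen lines that ends in another line of the same direction. There are at most $4(4J)^{i-1}$ possible such chains with $i$ further lines. The second event thus has conditional probability at most $4L(m/4)^{4L}/J$, which is below 1/4 for large $J$.

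For some outcome, therefore, at least $4^Jm/128$ lines remain. As long as some point lies on a positive number of lines less than $m/128$, delete those lines. Fewer than $4^Jm/128$ lines are lost in this way, so we are left with the required family.

Take these lines as elements, with $c_e=1$. A cycle must change some coordinate twice, so the incidence graph has no cycle of length at most $8L$. The lower bound on the number of lines at a node gives $|b_{uv}|\le64/m$. Before scaling, each off-diagonal row sum is 3/2 times the diagonal term, so $\|\,|B|\,\|=3/2$. The assembly is treelike with $\kappa=64$.

(c) *Placing Them in Space.* Choose algebraically independent real numbers $a_j(i)$, and place the node $x$ at $(a_j(x_j))_j\in\mathbf R^J$. Each element spans a segment, which we call a *rod*. The segment between nodes with $2\le d(u,v)\le L$ is a *wire*. Rods meet only at common nodes.

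The same is true of a rod and a wire. The ends of the wire differ in exactly $d(u,v)$ coordinates. At an interior point, at most one of these coordinates takes a grid value $a_j(i)$. If this point lies on a rod of direction $j$, it follows that $u$ and $v$ differ only in $j$ and one other coordinate $j'$. The shortest path from $u$ to $v$ then consists of two lines, with directions $j$ and $j'$. The rod is a different line of direction $j$ in the same plane, so it meets the line of direction $j'$. These three lines form a forbidden line chain.

We next map into $\mathbf R^3$. Obtain vectors $\xi_j,\zeta_j$ by rotating $(1,0,1)$ and $(0,1,0)$ about the third axis, through a different angle in $[0,2\pi)$ for each $j$. The half-planes

$$\Pi_j=\{s\xi_j+t\zeta_j:\ s\in\mathbf R,\ t\ge0\}$$

meet pairwise only at 0. Indeed, the height of a nonzero point determines $s$, its distance from the axis then determines $t$, and these determine the angle. By compactness of the unit sphere, the property survives small perturbations.

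Perturb the $\xi_j$ generically and map the $j$th unit vector to $\xi_j$. A generic linear map is injective on any finite number of given subspaces of dimension at most three. Since the differences between points of two segments span such a subspace, disjoint segments stay disjoint. Likewise, nonparallel segments stay nonparallel.

For the assembly $A_0$ of Theorem 5.1 we also need the nodes $u'$. Place them generically and regard the segments for the pairs $(u',v)$ and $(u',v')$ of $G_0$ as further wires. These too meet rods only at common nodes, and they are parallel to no $\xi_j$. Now perturb the $\zeta_j$ so that no wire is parallel to the plane of any $\Pi_j$.

We bend the rods by moving each grid node $x$ to

$$\sum_j\big(a_j(x_j)\,\xi_j+\varepsilon\,a_j(x_j)^2\,\zeta_j\big),\qquad\varepsilon>0.$$

The convex hull of an element becomes a thin quadrilateral. In an element of direction $j$, the vector from the node with parameter $a$ to the node with parameter $a'$ is

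$$(a'-a)(\xi_j+2\varepsilon a\zeta_j)+\varepsilon(a'-a)^2\zeta_j .$$

Thus the three such vectors at a node generate a pointed cone, which lies in a half-plane that tends to $\Pi_j$ as $\varepsilon\to0$. For small ε this cone meets the cones of the other elements at the node, and the wires there, only at the node. An element and another element or wire with no common node remain disjoint.

Since the cones are pointed, these conditions persist under small movements of the nodes. Move the nodes so that no four are coplanar. The elements become nondegenerate tetrahedra, and wires meet one another only at common ends. Finally, thicken each wire $uu'$ to a tetrahedron by adding two nodes close to its midpoint.

We have obtained two rectilinear complexes. The first has the elements of a treelike assembly as its tetrahedra and $G_*$ as its edges. The second has the elements of $A_0$ as its tetrahedra and $G_0$, for $k=1$, as its edges.

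(d) *Completing the Mesh.* Let $\alpha_0=\min(\alpha_1,-3/4)$. For the interval $[\alpha_0,\alpha_1]$, choose the first complex so that Lemma 3.4 holds with $h_q^2>\Lambda K_0$, and the second so that (5.2) holds. Place them and one isolated tetrahedron disjointly inside the cube. Call their union $X$.

We use the extension theorem of Bing [2, Section I.2]; see also [1, Lemma 4]. It states that a finite rectilinear complex in $\mathbf R^3$ is a subcomplex of a rectilinear triangulation of $\mathbf R^3$. Applied to $X$ together with a triangulation of the surface of the cube, it gives a mesh of the cube containing $X$. Bisect every edge that joins two nodes of $X$ but is not in $X$, along with the tetrahedra around that edge. The set $G(1)$ then restricts on the nodes of $X$ to the edges of $X$.

Choose the density so that the tetrahedra of $X$ have their prescribed coefficients and all others have coefficient τ. After scaling, the coupling between the nodes of $X$ and the other nodes is $O(\sqrt\tau)$, and the block of the other nodes does not depend on τ. As $\tau\to0$, the mass matrix therefore tends to the direct sum of our three assemblies and one further block.

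For small τ, the isolated tetrahedron has a term $|p_{uv}|>1$ whenever $\alpha\le\alpha_0$, which excludes these shifts in every ordering. Assertion (i) now follows from (5.1) and (5.2) if we order $U$ first and $W$ next.

Suppose that (ii) fails for a sequence $\tau\to0$. We may assume that the ordering is fixed and that the shifts converge in $[\alpha_0,\alpha_1]$. Along this sequence $K(M)\le5K_0$. Since $M$ has unit diagonal, every pivot is at least $1/(5K_0)$. By (2.3), the factorizations converge to a positive factorization of the limit matrix, with $K(\tilde A(\alpha))\le K_0$. But by (2.4) its treelike block alone has condition at least $h_q^2/\Lambda>K_0$. This contradiction proves Theorem 6.1. □

**7. Conclusion.** The shift that turns an element into an H-matrix is the exact threshold for its assemblies. Above it the factorization is positive and the condition is bounded independently of the mesh, the coefficients, the ordering, and the nonzero set. Below it no fixed level $G(k)$ guarantees positivity. Nor does any choice of ordering guarantee a bounded condition, even when every pivot is close to one.

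A smaller a priori shift must therefore use more than the element matrix. For instance, it might use the regularity of the mesh or the range of the coefficients. For linear tetrahedra with no fill-in, it is not enough to know that the elements fill a cube. We have not determined whether a single assembly can produce a nonpositive pivot in every ordering for shifts arbitrarily close to $\alpha_E$.

---

1. K. ADIPRASITO & Z. PATÁKOVÁ, *A Higher-Dimensional Version of Fáry's Theorem*, arXiv:2404.12265, 2024.

2. R. H. BING, *The Geometric Topology of 3-Manifolds*, Amer. Math. Soc., Providence, R. I., 1983.

3. V. EIJKHOUT, *On the Existence Problem of Incomplete Factorisation Methods*, LAPACK Working Note 144, UT-CS-99-435, 1999.

4. H. C. ELMAN, "A stability analysis of incomplete LU factorizations," *Math. Comp.*, v. 47, 1986, pp. 191–217.

5. P. ERDŐS, "Graph theory and probability," *Canad. J. Math.*, v. 11, 1959, pp. 34–38.

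6. D. S. KERSHAW, "The incomplete Cholesky–conjugate gradient method for the iterative solution of systems of linear equations," *J. Comput. Phys.*, v. 26, 1978, pp. 43–65.

7. C.-J. LIN & J. J. MORÉ, "Incomplete Cholesky factorizations with limited memory," *SIAM J. Sci. Comput.*, v. 21, 1999, pp. 24–45.

8. D. M. MALIOUTOV, J. K. JOHNSON & A. S. WILLSKY, "Walk-sums and belief propagation in Gaussian graphical models," *J. Mach. Learn. Res.*, v. 7, 2006, pp. 2031–2064.

9. T. A. MANTEUFFEL, "An incomplete factorization technique for positive definite linear systems," *Math. Comp.*, v. 34, 1980, pp. 473–497.

10. J. A. MEIJERINK & H. A. VAN DER VORST, "An iterative solution method for linear systems of which the coefficient matrix is a symmetric M-matrix," *Math. Comp.*, v. 31, 1977, pp. 148–162.

11. N. RUOZZI & S. TATIKONDA, "Message-passing algorithms for quadratic minimization," *J. Mach. Learn. Res.*, v. 14, 2013, pp. 2287–2314.

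12. J. SCOTT & M. TŮMA, *Avoiding Breakdown in Incomplete Factorizations in Low Precision Arithmetic*, arXiv:2401.17957, 2024.

13. R. S. VARGA, E. B. SAFF & V. MEHRMANN, "Incomplete factorizations of matrices and connections with H-matrices," *SIAM J. Numer. Anal.*, v. 17, 1980, pp. 787–793.

14. A. J. WATHEN, "Realistic eigenvalue bounds for the Galerkin mass matrix," *IMA J. Numer. Anal.*, v. 7, 1987, pp. 449–457.
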